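# Online Prediction with Individually Paid Stochastic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction when each of $m$ data sources is paid separately, and a higher payment buys a less noisy signal in a way the learner does not know. The data distribution, the bounded loss and the comparison class $\mathcal F$ are arbitrary. Discretizing the payments gives regret of order $T^{(m+1)/(m+2)}$, and we show that this curse of dimensionality can be removed. For signals from alphabets of constant size, we obtain regret $\tilde O\big((m^2+\ln|\mathcal F|)^{1/3}T^{2/3}\big)$ and prove that both terms are optimal up to logarithmic factors. The same algorithm attains the rate $T^{2/3}$ for Lipschitz predictors under Gaussian noise, and for linear and logistic regression under subgaussian noise. When the noise family is unrestricted, the optimal exponent is $2/3$ for two sources and $3/4$ for any larger number. Our main tool splits the error of a simulated purchase among the sources by weighted Shapley values, at every scale of a dyadic tree of payments.

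## 1 Introduction

A predictor often draws on several sources, such as laboratory tests, sensors, or owners of private data. Each source has its own price, and each becomes more accurate when paid more. The value of improving one source depends on all the others: two signals may be redundant, or may be useless unless both are accurate. The learner must discover how to divide its spending while it learns to predict.

Merlis, Jang, and Cesa-Bianchi (2025) formalized this trade-off for linear regression with one scalar payment. They found the rates $\sqrt T$ for known noise and $T^{2/3}$ for unknown noise. They left open how to treat agnostic nonlinear prediction with general losses, and how to learn separate payments for different features or sources. Kim, Jang, and Yun (2026) obtained the same rates for logistic regression, again with one payment.

We address both questions together. We assume that the sources degrade independently, and that a cheaper signal is a randomized transformation of a more expensive one. The transformations are unknown, and the learner never sees the input and output of one in the same round.

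Our bounds involve the statistical capacity $V$ of the predictor class and the rank $D$ of the noise family. For alphabets of size $q$, one can take $V=\ln(2|\mathcal F|)+mq\ln q$ and $D=q^2$. The table omits logarithmic factors. The parameter ranges of the lower bounds appear in Theorems 2 and 4.

| Noise | Upper bound | Lower bound |
|---|---|---|
| Unknown, rank $D$ | $(V+m^2D^3)^{1/3}T^{2/3}$ | $(V+m^2)^{1/3}T^{2/3}$, with $D$ constant |
| Unknown, any rank, $m=2$ | $V^{1/3}T^{2/3}$ | $T^{2/3}$ |
| Unknown, any rank, $m\ge3$ | $(m^3V)^{1/4}T^{3/4}$ | $T^{3/4}$ |
| Known | $V^{1/3}T^{2/3}$ | $V^{1/3}T^{2/3}$ |

The first row is the main result. Learning $m$ interacting payments for an arbitrary class has the same exponent as learning one payment for linear regression. At constant rank, the bound is simultaneously optimal in $T$, $m$ and $V$.

**Outline.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the main algorithm and its matching lower bounds. Section 5 drops the rank condition, and Section 6 lists what remains open. Complete proofs are in the appendices.

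## 2 Related Work

**Paid features.** For unknown noise, Merlis et al. (2025) and Kim et al. (2026) treat each payment on a grid as a bandit arm, following Kleinberg (2004). With $m$ payments, this gives $T^{(m+1)/(m+2)}$. Kim et al. show that ordered covariances do not order the logistic risk. They assume instead that paying less adds independent noise, and they simulate cheaper observations when its law is known. We impose the order of Blackwell (1953), of which theirs is a special case, on each source, and we learn the simulator.

**Several sources.** Van der Hoeven et al. (2023) pay $m$ binary experts separately and obtain regret $\tilde O(m^2\sqrt T)$. Their experts err independently, and their benchmark uses an exponential upper bound on the optimal error. We allow dependent features and compete with the actual risk. In the online probing model of Zolghadr et al. (2013), a feature is either bought exactly or not seen. Their bound for general Lipschitz losses scales as $\sqrt{2^mT}$.

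**Techniques.** Selecting an optimistic hypothesis and refuting it through a telescoping sum of low-rank errors is the idea behind the algorithm of Jiang et al. (2017); Dong et al. (2020) give a regret version. Our count of refutations is an eluder-dimension argument (Russo and Van Roy 2013). Kolpaczki et al. (2024) estimate many Shapley values from one coalition by sampling its size with harmonic weights. Section 5 uses minimum-distance estimation (Yatracos 1985). Our lower bounds draw on the flat loss profile of Merlis et al., on parallel bandit games (Audibert et al. 2014), and on costly exploration (Alon et al. 2015). Costly exploration of a grid also produces the exponent $3/4$ in bilateral trade (Cesa-Bianchi et al. 2023).

## 3 Setting

In round $t$, a pair $(x_t,y_t)$ is drawn independently from a fixed unknown distribution. Without seeing it, the learner chooses payments $c_t\in[0,1]^m$. Source $i$ returns a signal $\hat x_{t,i}\sim Q_{i,c_{t,i}}(\cdot\mid x_t)$ in a space $\mathcal X_i$, and the signals are independent given $(x_t,y_t)$. The learner predicts $\hat y_t$, possibly at random, observes $y_t$, and incurs
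$$\ell(\hat y_t,y_t)+p(c_t),\qquad p(c)=\sum_i\lambda_ic_i .$$
The loss $\ell$ takes values in $[0,1]$. The known prices $\lambda_i\ge0$ satisfy $\sum_i\lambda_i\le1$, which rescaling ensures.

**Additional notation.** Let $P_c$ be the law of $z=(\hat x,y)$ under payment $c$, and let $\mathbf 1=(1,\dots,1)$. For a predictor $f$, write $\ell_f(z)=\ell(f(\hat x),y)$. For a measure $\nu$, write $\nu u=\int u\,d\nu$. A Markov kernel $H$ on $\mathcal X_i$ acts on functions of $z$: the value $(Hu)(z)$ is the mean of $u$ after $\hat x_i$ is passed through $H$. Kernels of different sources commute. We assume that the suprema and selections below are measurable. The notation $\tilde O$ hides powers of $\ln T$.

**Regularity assumptions.** For each $i$, the learner knows a family $\mathcal H_i$ of kernels on $\mathcal X_i$ containing the identity. It may be the family of all kernels. We assume that for all $a\le b$, some unknown $H\in\mathcal H_i$ satisfies $Q_{i,a}=Q_{i,b}H$. Consequently,
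$$P_{(a,c_{-i})}u=P_{(b,c_{-i})}Hu\qquad\text{for all }c_{-i}\text{ and all bounded }u.\tag{1}$$
We say that the noise is *known* if these kernels are given to the learner.

No continuity in the payment is required. A source may report a block of features, and several sources may measure the same feature. Noise that remains at full payment may be arbitrarily correlated, since it can be included in $x_t$.

**Capacity and rank.** Fix a class $\mathcal F$. Let $\mathcal U$ be the smallest set that contains every $\ell_f$, $f\in\mathcal F$, and is closed under the kernels in $\mathcal H_1,\dots,\mathcal H_m$. Each $u\in\mathcal U$ is the expected loss of a predictor that adds artificial noise and then applies some $f$. Write $\|\nu\|_{\mathcal U}=\sup_{u\in\mathcal U}|\nu u|$.

- The *capacity* is at most $V\ge1$ if $\mathbb E\|\hat\nu_n-\nu\|_{\mathcal U}\le\sqrt{V/n}$ for every distribution $\nu$ and every $n$. Here $\hat\nu_n$ is the empirical law of $n$ independent draws.
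- The *rank* is at most $D$ if, for each $i$, there is a linear space $\mathcal V_i$ of bounded functions on $\mathcal H_i$ with the following properties. It contains the constants and has dimension at most $D$. For every distribution $\nu$ and every $u\in\mathcal U$, the function $H\mapsto\nu Hu$ is uniformly within $1/T$ of an element of $\mathcal V_i$.

Neither quantity depends on the unknown data distribution.

**Claim 1.**

(a) *If $|\mathcal X_i|\le q$ for all $i$, with $q\ge2$, and $\mathcal H_i$ contains all kernels, then one can take $D=q^2$ and $V=\ln(2|\mathcal F|)+mq\ln q$.*

(b) *Let $\mathcal X_i=\mathbb R$, and let $\mathcal H_i$ add centered Gaussian noise of any variance up to $s^2$. If every $\ell_f$ is $\Lambda$-Lipschitz in each feature, then $D=O(\ln T\,\ln(2+\Lambda sT))$.*

(c) *Let $\mathcal X_i=\mathbb R$, and let $\mathcal H_i$ add any centered $s^2$-subgaussian noise. Suppose that every $\ell_f$ extends holomorphically in each feature to the strip $|\mathrm{Im}\,\hat x_i|<\rho$, with modulus $O(1)$. Then $D=O\big((1+s\sqrt{\ln T}/\rho)\ln T\big)$.*

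*In (b) and (c), $V=O(d)$ if the translates of the functions $\ell_f$ have pseudo-dimension at most $d$, where $d\ge1$.*

Part (a) covers randomized response and missing features. Part (b) covers neural networks with bounded weights under a bounded Lipschitz loss.

### 3.1 Regret Definition

The benchmark chooses payments and a predictor jointly:
$$\ell^*=\inf_{c\in[0,1]^m,\ f\in\mathcal F}\{P_c\ell_f+p(c)\},\qquad 
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\ell(\hat y_t,y_t)+p(c_t)\big)-T\ell^* .$$
Our lower bounds place no restriction on the learner's predictions.

## 4 Online Prediction with Low-Rank Noise

If the kernels were known, a sample bought at $\mathbf 1$ would let us simulate every purchase. We could learn them by comparing each payment level with $\mathbf 1$, but that overpays by a constant for every level. We instead connect each payment to $\mathbf 1$ by successive roundings. There are many short links, which are cheap to test, and few long ones.

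**Edges and plans.** Let $K=2^R$, and consider the grid $\{1/K,\dots,1\}$. For a grid point $a$, let $a^{(r)}$ be $a$ rounded up to a multiple of $2^r/K$. Thus $a^{(0)}=a$ and $a^{(R)}=1$.

An *edge* of level $r\in[R]$ is a triple $e=(i,r,a)$, where $a$ is a grid point that is a multiple of $2^{r-1}/K$. Level $r$ has $mK2^{1-r}$ edges. For each edge, fix $H_e^*\in\mathcal H_i$ with $Q_{i,a}=Q_{i,a^{(r)}}H_e^*$. The learner keeps a set $\mathcal C_e\subseteq\mathcal H_i$ of candidates for $H_e^*$.

A *plan* consists of a grid payment $c$, a predictor $f\in\mathcal F$, and kernels $H_{i,r}\in\mathcal H_i$ for $i\in[m]$ and $0\le r\le R$. Its edges are $e(i,r)=(i,r,c_i^{(r-1)})$. It is *admissible* if $H_{i,r}\in\mathcal C_{e(i,r)}$ for all $i$ and all $r\ge1$. The unconstrained kernels $H_{i,0}$ serve to imitate payments off the grid.

**Hybrids.** Fix a plan, a level $r\in[R]$ and a set $S\subseteq[m]$. Put $r_i=r$ for $i\in S$, and $r_i=r-1$ otherwise. The *hybrid* $(r,S)$ pays $c_i^{(r_i)}$ to source $i$, passes its signal through $H_{i,r_i},\dots,H_{i,0}$ in this order, and applies $f$. We denote its payment by $c^{r,S}$ and its expected loss function by
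$$u_{r,S}=\Big(\prod_i H_{i,r_i}\cdots H_{i,0}\Big)\ell_f .$$

To play a plan, we draw a fresh hybrid in every round. The level $r$ and the size $k\in\{0,\dots,m\}$ are independent, with probabilities
$$\pi_r=\frac{2^{-r}}{1-2^{-R}},\qquad \mu_k=\frac1{2h}\Big(\frac1{k+1}+\frac1{m-k+1}\Big),\qquad\text{where } h=\sum_{j=1}^{m+1}\frac1j .$$
The set $S$ is uniform among sets of size $k$. The expected overpayment is at most $\sum_r\pi_r2^r/K\le2R/K$.

The *excess* of a plan is its expected prediction loss minus its simulated loss:
$$\Delta=\mathbb E_{r,S}\big[P_{c^{r,S}}u_{r,S}\big]-P_{\mathbf 1}u_{R,[m]} .$$

**Splitting the excess.** Let $w_k=k!(m-k-1)!/m!$ be the Shapley weights. Let $\gamma_{r,k}$ be the probability that the sampled pair (level, size) is lexicographically at most $(r,k)$. For $H\in\mathcal H_i$, define
$$\phi_{i,r}(H)=\sum_{S\not\ni i}\gamma_{r,|S|}\,w_{|S|}\;P_{c^{r,S\cup\{i\}}}\big(H^*_{e(i,r)}-H\big)u_{r,S}.$$
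This function vanishes at the true kernel. One round gives an estimate of it for all $m$ sources. If the round uses $(r',S)$ with $|S|=k$ and observes $z$, set
$$Z_{i,r}(H)=\frac{\mathbb 1\{r'=r\}}{\pi_r\mu_k}\cdot
\begin{cases}\dfrac{\gamma_{r,k}}{m-k}\,u_{r,S}(z),&i\notin S,\\[2mm]
-\dfrac{\gamma_{r,k-1}}{k}\,(Hu_{r,S\setminus\{i\}})(z),&i\in S.\end{cases}$$
Let $\hat\phi^n_{i,r}(H)$ be the average of these values over the first $n$ rounds of the plan, clipped to $[-1,1]$.

We may assume $V+m^2D^3\le T$, since our bound is otherwise trivial. Let $K\ge2$ be the smallest power of two that is at least $(T/(m^2D^3))^{1/3}$, and set
$$n_0=\lceil V^{1/3}T^{2/3}\rceil,\quad L=1+\lfloor\log_2T\rfloor,\quad M=6DL,\quad A=2+3\sqrt M,$$
$$\beta=2D+6\ln T,\quad \sigma=30\sqrt{h\beta},\quad \sigma_r(n)=\sigma\sqrt{2^r/n}.$$

> **Algorithm 1: Online Prediction with Individually Paid Features**
>
> Pay $\mathbf 1$ for $n_0$ rounds, and let $\hat P$ be the empirical law of the observations. Set $\mathcal C_e=\mathcal H_i$ for every edge $e$ of source $i$. Then repeat the following *epoch* until round $T$.
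>
> 1. Choose an admissible plan that minimizes $\hat Pu_{R,[m]}+p(c)$ up to $1/T$, and start playing it.
> 2. After $n=1,2,4,\dots$ rounds of the epoch, let $\hat\Delta_n$ be its average prediction loss minus $\hat Pu_{R,[m]}$. Compute
> $$E_n=\{(i,r):|\hat\phi^n_{i,r}(H_{i,r})|\ge A\sigma_r(n)\},\qquad B_n=A\sum_{(i,r)\in E_n}\sigma_r(n).$$
> 3. If $B_n>0$ and $\hat\Delta_n\le7LB_n$, end the epoch. In that case, for each $(i,r)\in E_n$, remove from $\mathcal C_{e(i,r)}$ all $H$ with $|\hat\phi^n_{i,r}(H)|>\sigma_r(n)$, unless this would empty the set.

Finding one wrong kernel need not end the epoch. The algorithm waits until the refuted kernels account for the excess it has suffered. Otherwise, an undetected error on a long edge could be paid for in many short epochs.

**Proposition 1.** *Every plan satisfies $\Delta=\sum_{i=1}^m\sum_{r=1}^R\phi_{i,r}(H_{i,r})$ and $|\phi_{i,r}|\le1$. Let $\alpha=\|\hat P-P_{\mathbf 1}\|_{\mathcal U}$. With probability at least $1-2/T$, for every epoch, every $n$ up to its length, and all $i,r$,*
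$$\sup_{H\in\mathcal H_i}|\hat\phi^n_{i,r}(H)-\phi_{i,r}(H)|\le\sigma_r(n),\qquad|\hat\Delta_n-\Delta|\le\alpha+\sqrt{\beta/n}.$$

The width $\sigma_r(n)$ has no polynomial factor in $m$, which is what leads to the optimal dependence on the number of sources.

**Theorem 1.** *If the capacity is at most $V$ and the rank is at most $D$, then Algorithm 1 satisfies*
$$\mathrm{Reg}(T)=\tilde O\Big((V+m^2D^3)^{1/3}\,T^{2/3}\Big).$$

*Proof sketch.* Low rank implies that each edge is updated fewer than $M$ times. The stopping rule charges the excess of an epoch of length $n$ to its updated edges, at a rate proportional to $\sqrt{2^rn}$ for level $r$. The factor $2^r$ cancels against the number of edges at that level. The charges sum to $\tilde O(mD^{3/2}\sqrt{KT})$. Overpayment costs $\tilde O(T/K)$, and the initial sample contributes $O(n_0+T\sqrt{V/n_0})$. Appendix B gives the details. ∎

A smooth truncation extends the theorem to the two unbounded losses studied in earlier work. No model for $y$ given $x$ is needed.

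**Corollary 1.** *Let $\hat x_i=x_i+n_i(c_i)\in\mathbb R$, with centered noises independent of each other and of $(x,y)$. For $a\le b$, suppose that $n_i(a)$ is distributed as $n_i(b)$ plus an independent increment. Assume that $(x,y)$ and the noises are $O(1)$-subgaussian, and that $\|\mathbb E(x,y)\|=O(1)$. For the square loss or the logistic loss, regret $\tilde O(m^{2/3}T^{2/3})$ is achievable against linear predictors of norm $O(1)$.*

**Computation.** Algorithm 1 optimizes over plans, which is in general a nonconvex problem. Our results concern regret, and we do not claim polynomial running time.

**Statistical efficiency.** Both terms of Theorem 1 are necessary at constant rank.

**Theorem 2.** *Consider binary labels, the zero-one loss, $\lambda_i=1/m$, and alphabets of size at most $8$. Let $T$ exceed a universal constant.*

(a) *If $2\le m\le\sqrt T$, there is a class with a single predictor for which every algorithm has regret $\Omega(m^{2/3}T^{2/3})$ on some instance.*

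(b) *If $v$ is an integer and $4\log_2T+2\le m\le v\le T$, there is a class with $|\mathcal F|\le2^v$ for which every algorithm has regret $\Omega(v^{1/3}T^{2/3})$ on some instance. This holds even when the noise is known.*

Fix an alphabet size $q\ge8$, and suppose that $m\ge4\log_2T+2$ and $m^2+v\le T$. In the worst case over classes of size $2^v$, the minimax regret is therefore
$$\tilde\Theta\big((m^2+v)^{1/3}T^{2/3}\big).$$
If $v\le m^2$, the condition $m\ge 2$ suffices. Part (b) also rules out any bound $\mathrm{poly}(m,v)\sqrt T$ for known noise. Once $v\ge m^2$, knowing the noise saves at most logarithmic factors.

## 5 Extension to Noise of Arbitrary Rank

Without a rank bound, a wrong kernel may pass many tests and fail only under particular payments to the other sources. However, a kernel that is accurate when the others are paid well remains accurate when they are paid less. This is enough to keep the exponent bounded away from one.

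**Theorem 3.** *Suppose that the capacity is at most $V$, with no condition on the rank. The following regret bounds are achievable:*

(a) *$\tilde O\big((m^3V)^{1/4}T^{3/4}\big)$ for every $m$;*

(b) *$\tilde O(V^{1/3}T^{2/3})$ for $m\le2$;*

(c) *$O(V^{1/3}T^{2/3})$ for every $m$, if the noise is known.*

*Proof sketch.* For (a), we fit each kernel while all other sources are paid in full. With two sources, the payments to the other source are totally ordered. Each edge can then be tested at the highest payment that is still relevant, which gives (b). In (c), no fitting is needed. See Appendix C. ∎

With three sources, the relevant payments to the other two may be incomparable, and the exponent changes.

**Theorem 4.** *For $m\ge3$ and every integer $1\le J\le T^{1/4}$, there is a problem with $|\mathcal F|=J$, capacity $O(\ln(2J))$ and rank at most $J+1$ for which every algorithm has regret $\Omega(J^{1/3}T^{2/3})$ on some instance. For $J=\lfloor T^{1/4}\rfloor$, this is $\Omega(T^{3/4})$.*

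Thus the exponent in Theorem 3(a) is optimal, and a polynomial dependence on $D$ in Theorem 1 is unavoidable.

## 6 Summary and Future Work

We determined the optimal regret exponents for agnostic prediction with separately paid sources and unknown noise. For constant-rank noise, we also determined the optimal dependence on the number of sources and on the capacity.

Several questions remain. The optimal dependence on the rank lies between $D^{1/3}$ and $D$, and we do not know the best factor in front of $T^{3/4}$. Special classes such as linear regression may allow a smaller power of $m$, as well as efficient algorithms. Finally, we rely on independent degradation across sources. It would be useful to know which forms of dependence preserve these rates.

## A Properties of the Problem

**Proof of Claim 1.** Adding mixtures to a class of functions does not increase its uniform deviation.

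(a) A kernel on a finite set is a mixture of deterministic maps. Hence $\mathcal U$ consists of mixtures of at most $|\mathcal F|q^{qm}$ functions, and the finite-class bound of Appendix D gives $V$. The function $H\mapsto\nu Hu$ is linear in the entries of $H$. So are the constants, because rows sum to one.

In (b) and (c), $\mathcal U$ consists of mixtures of translates, so the pseudo-dimension bound of Appendix D gives $V$. Let $\bar u(\xi)$ be the $\nu$-mean of $u$ after $\xi$ is added to feature $i$. It inherits the Lipschitz or holomorphy assumption.

(b) Put $g(t)=\mathbb E\,\bar u(\xi)$ for $\xi\sim\mathcal N(0,t)$. For $t\le(\Lambda T)^{-2}$, we have $|g(t)-g(0)|\le1/T$. The Gaussian integral extends $g$ holomorphically to $\mathrm{Re}\,t>0$, with $|g(t)|\le(|t|/\mathrm{Re}\,t)^{1/2}$. Thus $|g|\le3$ on the disc of radius $a$ around $3a/2$. By Cauchy's estimates, the Taylor polynomial of degree $k$ has error at most $3\cdot2^{-k}$ on $[a,2a]$. Take for $\mathcal V_i$ the piecewise polynomials of degree $\lceil\log_2(3T)\rceil$ on the initial interval and on $O(\ln(2+\Lambda sT))$ dyadic intervals covering the rest of $[0,s^2]$.

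(c) The added noise $\xi$ exceeds $s\sqrt{2\ln(4T)}$ in absolute value with probability at most $1/(2T)$. Split the remaining range into intervals $I$ of length at most $\rho$. On each, a Taylor polynomial of degree $k=O(\ln T)$ approximates $\bar u$ within $1/(2T)$. Take for $\mathcal V_i$ the span of the constants and the functions $H\mapsto\mathbb E_H[\xi^j\mathbb 1\{\xi\in I\}]$, for $j\le k$. ∎

**Proof of Corollary 1.** For a linear predictor $\theta$, write the loss as $\psi(s)$. Either $\psi(s)=s^2$ with $s=\theta^\top\hat x-y$, or $\psi(s)=\ln(1+e^{-s})$ with $s=y\theta^\top\hat x$ and $y=\pm1$. For $\tau=C\ln T$, define
$$\tilde\psi(s)=\frac{\psi(s)}{(1+e^{s-\tau})(1+e^{-s-\tau})}.$$
On $|\mathrm{Im}\,s|<1$, this function is holomorphic with modulus $O\big((1+|s|^2)\min\{1,e^{\tau-|\mathrm{Re}\,s|}\}\big)=O(\tau^2)$. The noise increments are centered and, by Jensen's inequality, $O(1)$-subgaussian. After dividing $\tilde\psi$ and the prices by $O(\tau^2)$, Claim 1(c) gives $D=\tilde O(1)$.

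By Cauchy's estimate, $\tilde\psi$ has total variation $O(\tau^3)$ on $\mathbb R$. It is therefore a signed mixture, of that total mass, of indicators $\mathbb 1\{s\ge t\}$. Over all $\theta$, translations and $t$, these indicators have VC dimension $O(m)$. Hence $V=\tilde O(m)$, and Theorem 1 gives the stated bound for $\tilde\psi$.

Since $\tilde\psi\le\psi$ on $\mathbb R$, truncation can only lower the benchmark. Predict zero during the initial sample. Afterwards, the algorithm adds at most $R+1=O(\ln T)$ independent noises to each feature. Given the past and the hybrid, $s$ thus has mean $O(1)$ and is $O(\ln T)$-subgaussian. For a large enough constant $C$,
$$\mathbb E[\psi(s)-\tilde\psi(s)]\le2e^{-\tau}\,\mathbb E[\psi(s)e^{|s|}]\le1/T .$$
So returning to $\psi$ adds at most $1$ to the regret. ∎

## B Proofs for Low-Rank Noise

**Proof of Proposition 1.**

*Decomposition.* Write $W(r,S)=P_{c^{r,S}}u_{r,S}$, and let $\bar W(r,k)$ be its average over sets of size $k$. For $i\notin S$, commutativity gives $u_{r,S\cup\{i\}}=H_{i,r}u_{r,S}$. By (1),
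$$W(r,S)=P_{c^{r,S\cup\{i\}}}H^*_{e(i,r)}u_{r,S},\qquad W(r,S\cup\{i\})=P_{c^{r,S\cup\{i\}}}H_{i,r}u_{r,S}.\tag{2}$$
Since $1/w_k=(m-k)\binom mk=(k+1)\binom m{k+1}$,
$$\bar W(r,k)-\bar W(r,k+1)=w_k\sum_i\ \sum_{S\not\ni i,\ |S|=k}\big(W(r,S)-W(r,S\cup\{i\})\big).$$
For $r<R$, the hybrids $(r,[m])$ and $(r+1,\emptyset)$ coincide. Telescoping from the sampled pair to $(R,m)$ and averaging gives
$$\Delta=\sum_{r=1}^R\sum_{k=0}^{m-1}\gamma_{r,k}\big(\bar W(r,k)-\bar W(r,k+1)\big)=\sum_{i,r}\phi_{i,r}(H_{i,r}).$$
Also $|\phi_{i,r}|\le1$, because $\sum_{S\not\ni i}w_{|S|}=1$.

*Concentration.* Condition on the history at the start of an epoch, and imagine that its plan is played for $T$ rounds. These rounds are i.i.d., and the actual epoch is an initial segment of them.

A hybrid $(r,S)$ with $|S|=k$ has probability $\pi_r\mu_k/\binom mk$. Hence
$$\mathbb EZ_{i,r}(H)=\sum_{S\not\ni i}\gamma_{r,|S|}w_{|S|}\big(W(r,S)-P_{c^{r,S\cup\{i\}}}Hu_{r,S}\big),$$
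which equals $\phi_{i,r}(H)$ by (2). The same computation gives $\mathbb E|Z_{i,r}(H)|\le2$. We have $\mu_k\ge1/(4h(m-k))$ for $k<m$, and $\mu_k\ge1/(4hk)$ for $k>0$. Thus $|Z_{i,r}(H)|\le4h/\pi_r$ and $\mathbb EZ_{i,r}(H)^2\le8h/\pi_r$.

Fix $n,i,r$. Let $g(H)$ be the unclipped average minus $\phi_{i,r}(H)$, and put $\zeta=h\beta/(\pi_rn)$. For fixed $H$, Bernstein's inequality gives $|g(H)|\le4\sqrt\zeta+10\zeta/3$ with probability at least $1-2e^{-\beta}$. Apply this at the at most $5^D$ points of the set $\mathcal N$ that Lemma 3 provides for $\mathcal V_i$.

By the definition of rank, $g$ is uniformly within $(4h/\pi_r+1)/T\le5\zeta$ of an element of $\mathcal V_i$. Therefore
$$\sup|g|\le15\zeta+2\max_{\mathcal N}|g|\le8\sqrt\zeta+22\zeta .$$
For $\zeta\le1$ this is at most $30\sqrt\zeta$, and clipping cannot increase the error. For $\zeta>1$, the clipped error is at most $2\le30\sqrt\zeta$. Finally, $30\sqrt\zeta\le\sigma_r(n)$ because $\pi_r\ge2^{-r}$.

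Hoeffding's inequality gives the bound on $\hat\Delta_n$ with probability at least $1-2e^{-\beta}$. There are at most $T$ starting times, $T$ values of $n$, and $T^2$ pairs $(i,r)$. The total failure probability is at most $4T^45^De^{-\beta}\le2/T$. ∎

Let $\mathcal G$ be the event of Proposition 1. On $\mathcal G$, no true kernel is ever removed, since $\phi_{i,r}(H^*_{e(i,r)})=0$.

**Lemma 1.** *On $\mathcal G$, each edge is updated fewer than $M$ times.*

*Proof.* Suppose that an edge of source $i$ is updated $M$ times, so that $M\le T$. At its $j$-th update, let $H_j$ be the plan's kernel, $\phi_j$ the corresponding function, and $s_j\ge T^{-1/2}$ the width. Then $|\phi_j(H_j)|\ge(A-1)s_j$. Later plans are admissible, so $|\phi_j(H_k)|\le2s_j$ for $k>j$.

The function $\phi_j$ is within $1/T$ of $\mathcal V_i$. Choose $g_j\in\mathcal V_i$ within $1$ of $\phi_j/s_j$, and identify it with the vector $(g_j(H_k))_{k\le M}$. These vectors span a space of dimension at most $D$, and
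$$|g_j(H_j)|\ge3\sqrt M,\qquad |g_j(H_k)|\le3\ \text{ for }k>j,\qquad\|g_j\|_2^2\le4TM .$$
Let $\Gamma_k=I+\sum_{j<k}g_jg_j^\top$. Its $k$-th diagonal entry is at most $9M$. By Cauchy–Schwarz,
$$9M\le g_k(H_k)^2\le(g_k^\top\Gamma_k^{-1}g_k)\,(\Gamma_k)_{kk}.$$
So $g_k^\top\Gamma_k^{-1}g_k\ge1$, and $\det\Gamma_{k+1}\ge2\det\Gamma_k$. At most $D$ eigenvalues of $\Gamma_{M+1}$ exceed one. Hence
$$2^M\le\det\Gamma_{M+1}\le(1+4TM^2)^D\le(5T^3)^D<2^{6DL}=2^M,$$
a contradiction. ∎

**Proof of Theorem 1.** We work on $\mathcal G$ until the last step.

*Optimism.* Given any $(c^\circ,f)$, round $c^\circ$ up to a grid payment $c$. Let $H_{i,0}$ be the true kernel from $c_i$ to $c_i^\circ$, and use the true kernels on all edges. This plan is admissible. By (1), it satisfies $P_{\mathbf 1}u_{R,[m]}=P_{c^\circ}\ell_f$. Every selected plan therefore has
$$P_{\mathbf 1}u_{R,[m]}+p(c)\le\ell^*+2\alpha+1/K+1/T .$$
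Adding the overpayment, its conditional expected regret in one round is at most
$$\Delta+2\alpha+(2R+1)/K+1/T.\tag{3}$$
If $B_n>0$, then $B_n\ge\sqrt{\beta/n}$, and so
$$|\hat\Delta_n-\Delta|\le\alpha+B_n.\tag{4}$$

*Completed epochs.* By (4), an epoch that ends in Step 3 after $n$ rounds has $\Delta\le\alpha+8LB_n$. Fix a level $r$, and consider all updates of edges at that level. By Lemma 1, there are at most $MmK2^{1-r}$ of them. Each epoch contributes at most $m$, so the corresponding epoch lengths sum to at most $mT$. Cauchy–Schwarz gives
$$\sum_{\text{completed epochs}}nB_n\le A\sigma\sum_{r=1}^R2^{r/2}\sqrt{MmK2^{1-r}\cdot mT}=A\sigma Rm\sqrt{2MKT}.\tag{5}$$

*The unfinished epoch.* Suppose that the last epoch is cut off by the horizon. We may assume $\Delta\ge0$. Let $n$ be its last checkpoint, so that its length is less than $2n$. At each checkpoint $n'\le n$, either $B_{n'}=0$ or $7LB_{n'}<\hat\Delta_{n'}$. Using (4) in the second case, we get
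$$B_{n'}\le\frac{\Delta+\alpha}{6L}.$$

Consider a pair $(i,r)$ with $\phi:=\phi_{i,r}(H_{i,r})\ge2A\sigma_r(n)$. Let $n'$ be the first checkpoint with $\phi\ge2A\sigma_r(n')$. Then $(i,r)\in E_{n'}$. Since $\phi\le1<2A\sigma_r(1)$, we have $n'\ge2$, and so $\phi<2A\sigma_r(n'/2)\le3A\sigma_r(n')$. There are at most $L$ checkpoints, so all such pairs together contribute at most $3\sum_{n'}B_{n'}\le(\Delta+\alpha)/2$ to $\Delta$.

The other pairs contribute at most $2Am\sum_r\sigma_r(n)$. Therefore
$$\Delta\le\alpha+4Am\sum_r\sigma_r(n)\le\alpha+14A\sigma m\sqrt{K/n}.$$
Apart from $\alpha$ per round, the total excess of this epoch is at most $28A\sigma m\sqrt{KT}$.

*Conclusion.* The initial sample costs at most $2n_0$, and the complement of $\mathcal G$ contributes $O(1)$. Combining (3), (5) and $\mathbb E\alpha\le\sqrt{V/n_0}$ yields
$$\mathrm{Reg}(T)\le2n_0+3T\sqrt{\frac V{n_0}}+\frac{(2R+1)T}{K}+\big(12LR\sqrt M+28\big)A\sigma m\sqrt{KT}+O(1).$$
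Since $A\sigma\sqrt M=\tilde O(D^{3/2})$, the choices of $n_0$ and $K$ give the result. ∎

### B.1 Lower Bounds for Low-Rank Noise

**Proof of Theorem 2(a).** Let $y$ be a uniform sign. Given $y$, draw three independent vectors, each uniform among the elements of $\{\pm1\}^m$ whose coordinates multiply to $y$. Source $i$ holds the $i$-th coordinate of all three. When paid $a$, it multiplies each by an independent sign of mean
$$\rho_i(a)=\exp\Big(\frac1m\Big(-\frac12+\frac{\tau_i(a)}{4\kappa}\Big)\Big).$$
Here $\tau_i:[0,1]\to[0,\kappa]$ is nondecreasing, and $\kappa$ is a constant fixed below. A lower payment amounts to further independent flips, so the monotonicity assumption holds.

Let $\bar\tau=\frac1m\sum_i\tau_i(c_i)$ and $s=-\frac12+\frac{\bar\tau}{4\kappa}\in[-\frac12,-\frac14]$. Given $y$, each observed vector has mass function $2^{-m}(1+e^sy\prod_i\hat x_i)$. The Bayes rule is thus the majority of the three parities, and we let $\mathcal F$ consist of this rule. Its error is
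$$G(s)=\tfrac12-\tfrac14(3e^s-e^{3s}).$$
On the range of $s$, the function $G$ is decreasing and $G''(s)=\frac34e^s(3e^{2s}-1)>0$. Set $\kappa=-G'(-3/8)/4\in(0,1)$ and $\ell_0=G(-3/8)+\kappa/2$. By convexity,
$$G(s)+p(c)\ge\ell_0-\frac1m\sum_i\big(\tau_i(c_i)-c_i\big),\quad\text{with equality if }\bar\tau=\kappa/2.\tag{6}$$

*Instances.* Let $K=\lceil4(T/m^2)^{1/3}\rceil$, $\delta=\kappa/K$, $I_j=[(j-1)\delta,j\delta)$ and $m'=\lfloor m/2\rfloor$. The default profile is $\tau_i(a)=\min\{a,\kappa\}$. For $j\in[K]^{m'}$, instance $j$ changes it to $\tau_i(a)=j_i\delta$ on $I_{j_i}$, for each $i\le m'$.

Pay $(j_i-1)\delta$ to source $i\le m'$, pay $\kappa-j_i\delta$ to source $m'+i$, and pay $\kappa/2$ to the remaining source if there is one. Then $\bar\tau=\kappa/2$, so $\ell^*\le\ell_0-m'\delta/m$. Let $N_i$ count the rounds with $c_{t,i}\in I_{j_i}$. By (6),
$$\mathrm{Reg}(T)\ge\frac\delta m\sum_{i\le m'}(T-\mathbb E_jN_i).$$

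*Information.* Fix $i$ and the other coordinates of $j$. Compare with the instance in which source $i$ has the default profile. The laws $P_c$ differ only when $c_i\in I_{j_i}$, and then $e^s$ changes by at most $1/(4Km)$. Signs with means $\rho$ and $\rho'$ have KL divergence at most $(\rho-\rho')^2/(1-\rho'^2)$. The divergence in such a round is thus at most
$$\frac{3}{16K^2m^2(1-e^{-1/2})}\le\frac1{2K^2m^2}.$$
The intervals are disjoint, so Lemma 4 and Jensen's inequality give
$$\frac1K\sum_{j_i=1}^K\mathbb E_jN_i\le\frac TK+\frac T2\sqrt{\frac T{K^3m^2}}\le\frac T2 .$$
The regret averaged over $j$ is at least $\delta m'T/(2m)=\Omega(m^{2/3}T^{2/3})$. ∎

**Proof of Theorem 2(b).** Set
$$k=\lfloor(m-1)/2\rfloor,\qquad n=\lfloor v^{1/3}T^{2/3}/2\rfloor,\qquad\varepsilon=\sqrt{v/(4n)} .$$
Then $2^k\ge T^2$, $m\le4k$, $16\le n\le T/2$ and $\varepsilon\le1$.

*Instances.* Draw independent uniform signs $s_g,b_{g,0},b_{g,1}$ for $g\in[k]$, and an independent uniform bit $\omega$. There are $k$ pairs of sources. Source $(g,a)$, for $a\in\{0,1\}$, returns $(s_g,b_{g,a})$ if it is *bought*, meaning paid at least $1/4$. Otherwise it returns a blank. One further source always returns $\omega$, and any remaining source is always blank. These channels are known.

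If $\omega=0$, then $y=\prod_gs_g$. If $\omega=1$, then $y$ is an independent uniform sign in the *null* instance. In instance $(\theta,\psi)$, it is instead a sign with conditional mean
$$\varepsilon\,\psi(s)\prod_gb_{g,\theta_g}.$$
Here $\theta\in\{0,1\}^k$, and $\psi$ belongs to a list $\Psi$ of $2^{\lceil v/2\rceil}$ sign-valued functions chosen below.

The predictor $f_{\theta,\psi}$ reads $\omega$ and the sources $(g,\theta_g)$. It outputs $\prod_gs_g$ if $\omega=0$, and $\psi(s)\prod_gb_{g,\theta_g}$ otherwise. It outputs $1$ if it meets a blank. There are at most $2^{k+\lceil v/2\rceil}\le2^v$ such predictors.

*Choice of $\Psi$.* Fix $\theta$. Compare $n$ complete samples $(x,y)$ under the null with $n$ such samples under a uniformly chosen $\psi\in\Psi$. Writing $\langle\psi,\psi'\rangle=\mathbb E_s\psi(s)\psi'(s)$, the chi-square divergence satisfies
$$1+\chi^2=\mathbb E_{\psi,\psi'}\Big(1+\frac{\varepsilon^2}2\langle\psi,\psi'\rangle\Big)^n\le\mathbb E_{\psi,\psi'}\,e^{v\langle\psi,\psi'\rangle/8}.$$
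Draw the list uniformly at random, and separate the diagonal terms. By Hoeffding's lemma, the right side has mean at most $2^{-v/2}e^{v/8}+\exp(v^2/(128\cdot2^k))\le5/4$. Fix a list that attains this bound. For every $\theta$, the total variation distance is then at most $1/4$.

*Regret.* Say that $c$ *hits* $\theta$ if it buys every source $(g,\theta_g)$. If it does not, then $P_c$ is the same as under the null. If some pair has no bought source, set $j(c)=0$; the prediction error is then $1/2$. Otherwise, let $j(c)$ be the number of pairs with both sources bought.

Put $\ell_0=\frac14+\frac k{4m}\le\frac12$. Under the null, a round costs at least $\ell_0+j(c)/(4m)$ in expectation, and $\ell^*\le\ell_0$. In instance $(\theta,\psi)$, we have $\ell^*\le\ell_0-\varepsilon/4$. There, a round costs at least $\ell_0-\varepsilon/4$ if it hits $\theta$, and at least $\ell_0$ otherwise. With $N_\theta$ the number of hits,
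$$\mathrm{Reg}_0(T)\ge\frac1{4m}\mathbb E_0\sum_tj(c_t),\qquad\mathrm{Reg}_{\theta,\psi}(T)\ge\frac\varepsilon4\,\mathbb E_{\theta,\psi}[T-N_\theta].$$

If $\mathrm{Reg}_0(T)\ge n/256$, we are done, so assume otherwise. A payment hits at most a fraction $2^{j(c)-k}\le2^{-k}+j(c)/k$ of all $\theta$. Hence some $\theta$ has $\mathbb E_0N_\theta\le1+16\,\mathrm{Reg}_0(T)\le n/8$, and so $\Pr_0(N_\theta\le n)\ge7/8$.

Generate the hitting rounds from one stream of complete samples, and the other rounds from an independent null stream. The event $\{N_\theta\le n\}$ depends on the first stream only through its first $n$ entries. Its probability, averaged over $\psi$, is thus at least $7/8-1/4\ge1/2$. Some $\psi$ therefore gives regret at least $\varepsilon T/16=\Omega(v^{1/3}T^{2/3})$. ∎

## C Proofs for Noise of Arbitrary Rank

Let $\alpha_n=\sqrt{V/n}+\sqrt{2\ln(T)/n}$. The algorithms below collect at most $T$ batches, each at a fixed payment. By McDiarmid's inequality, with probability at least $1-1/T$, every completed batch of size $n$ has empirical error at most $\alpha_n$ in $\|\cdot\|_{\mathcal U}$. We work on this event in Lemma 2 and in parts (a) and (b). Its complement adds $O(1)$ to the regret.

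By (1), every pair $(c^\circ,f)$ can be imitated by a grid payment and some $u\in\mathcal U$, at extra price at most $1/K$.

**Lemma 2.** *Let $c\le c'$ differ only in coordinate $i$, and let $H^*$ be the kernel in (1). Given batches of size $n$ at both payments, let $\hat H\in\mathcal H_i$ minimize $\|\hat P_{c'}H-\hat P_c\|_{\mathcal U}$ up to $1/T$. Then every $c''\le c'$ with $c''_i=c'_i$ satisfies*
$$\|P_{c''}(\hat H-H^*)\|_{\mathcal U}\le5\alpha_n .$$

*Proof.* Since $H\mathcal U\subseteq\mathcal U$, the objective is within $2\alpha_n$ of $\|P_{c'}(H-H^*)\|_{\mathcal U}$ for every $H$. This gives the bound $4\alpha_n+1/T\le5\alpha_n$ for $c''=c'$. In general, $P_{c''}=P_{c'}G$, where $G$ is a product of kernels of other sources. The operator $G$ commutes with $\hat H-H^*$ and maps $\mathcal U$ into itself, so the bound carries over. ∎

**Proof of Theorem 3.** We may assume that the claimed bound is at most $T$. Each algorithm simply stops if it reaches the horizon.

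(a) Put $\varepsilon=(m^3V/T)^{1/4}$, $K=\lceil1/\varepsilon\rceil$ and $n=\lceil m^2V/\varepsilon^2\rceil$. Collect $n$ samples at $\mathbf 1$, and $n$ at $(a,\mathbf 1_{-i})$ for each source $i$ and grid point $a$. Fit $\hat H_{i,a}$ by Lemma 2. Raising the coordinates of $c$ to $1$ one at a time shows that
$$\Big|P_cu-\hat P_{\mathbf 1}\Big(\prod_i\hat H_{i,c_i}\Big)u\Big|\le(5m+1)\alpha_n$$
for all grid payments $c$ and all $u\in\mathcal U$. Commit to a pair that minimizes this estimate plus $p(c)$, up to $1/T$. The regret is $O(mKn+Tm\alpha_n+T/K)=\tilde O(\varepsilon T)$.

(b) Add a constant source if $m=1$. Use the edges of Section 4, with $K=2^R\ge2$ of order $(T/V)^{1/3}$. Each grid payment has a chain $c=c^0\le c^1\le\dots\le c^{2R}=\mathbf 1$. At each level, the chain crosses first the edge of source 1 and then the edge of source 2. Given kernels $\hat H_e$, put $u^0=u$ and $u^k=\hat H_{e_k}u^{k-1}$, where $e_k$ is the $k$-th edge of the chain.

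Initially, all pairs $(c,u)$ with $u\in\mathcal U$ are active and all $\hat H_e$ are the identity. Let $n_j=4^j$ and $\varepsilon_j=11R\alpha_{n_j}$. Phase $j\ge1$ has three steps.

1. For each edge used by an active pair, select an active pair that crosses it at the largest payment to the other source. If this is step $k$ of its chain, play $(c^{k-1},u^{k-1})$ and $(c^k,u^k)$ for $n_j$ rounds each.
2. Refit all these edges by Lemma 2.
3. Estimate the value $P_cu+p(c)$ of each active pair by $\hat P_{\mathbf 1}u^{2R}+p(c)$, using a batch at $\mathbf 1$ from Step 1. Keep the pairs whose estimate is within $2\varepsilon_j+1/K$ of the infimum.

By the selection in Step 1, Lemma 2 applies to every step of every active chain. After refitting, $|P_{c^k}u^k-P_cu|\le10R\alpha_{n_j}$ for all $k$. Each estimate therefore has error at most $\varepsilon_j$.

Fix a pair whose value is within $1/K$ of the infimum over all pairs. It is never removed, and its value is at most $\ell^*+2/K$. Hence every pair that survives phase $j$ satisfies
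$$P_{c^k}u^k+p(c)\le\ell^*+5\varepsilon_j+3/K\qquad\text{for all }k .$$
This also holds for $j=0$, because $\varepsilon_0\ge1$.

A round of phase $j$ spent on an edge of level $r$ thus has regret at most $5\varepsilon_{j-1}+(3+2^r)/K$. There are $4K2^{-r}$ such edges, so the phase costs $\tilde O(K\sqrt{Vn_j}+n_j)$. After the first phase with $n_j\ge VK^2$, commit to any active pair. The total regret is $\tilde O(VK^2+T/K)=\tilde O(V^{1/3}T^{2/3})$.

(c) Collect $n=\lceil V^{1/3}T^{2/3}\rceil$ samples at $\mathbf 1$. By (1), each $P_c\ell_f$ equals $P_{\mathbf 1}u$ for a known $u\in\mathcal U$. Commit to a pair $(c,f)$ that is empirically optimal up to $1/T$. The regret is at most $2n+2T\sqrt{V/n}+1$. ∎

### C.1 Lower Bound for Noise of Arbitrary Rank

**Proof of Theorem 4.** Use three sources with $\lambda_i=1/3$, and make any others constant and free. Let $y$ be a uniform sign, and let $x^2,x^3$ be uniform in $\{\pm1\}^J$, all independent. Put $x^1_j=y\,x^2_jx^3_j$. Source $i$ returns the coordinatewise product $\hat x^i=x^i\xi^i$, where $\xi^i$ is an independent random sign vector. Let $\mathcal H_i$ consist of all multiplications by an independent random sign vector.

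The predictors are $f_j=\hat x^1_j\hat x^2_j\hat x^3_j$ for $j\in[J]$, under the zero-one loss. Every $u\in\mathcal U$ has the form $(1-a\,yf_j)/2$ with $|a|\le1$, so $V=O(\ln(2J))$. A kernel acts on such a function by multiplying $a$ by $\mathbb E\xi_j$, so the rank is at most $J+1$.

*Sources 2 and 3.* Set $\xi^2_j=1$ if $c_2\ge j/(4J)$, and $\xi^3_j=1$ if $c_3\ge(J+1-j)/(4J)$. All other coordinates are independent uniform signs. A lower payment randomizes more coordinates, so both sources are monotone. Let $\mathcal O(c)$ be the set of indices $j$ that satisfy both inequalities. If it is nonempty, then $c_2+c_3\ge(J+|\mathcal O(c)|)/(4J)$.

*Source 1.* Let $K=\lceil8(T/J)^{1/3}\rceil\ge J$ and $\varepsilon=1/(4K)$. Payment $a$ has level $k(a)=\min\{K,\lfloor2a/(3\varepsilon)\rfloor\}$. Put $\rho_k=\frac12+k\varepsilon$. For $\rho\in[0,1]$ and $|\theta|\le1-\rho$, define a distribution on sign vectors by
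$$\nu_{\rho,\theta,j}(\xi)=\rho\,\mathbb 1\{\xi=(1,\dots,1)\}+2^{-J}(1-\rho+\theta\xi_j).$$
In the null instance, level $k$ uses $\xi^1\sim\nu_{\rho_k,0,j}$, which does not depend on $j$. Instance $(k,j)$, for $0\le k<K$ and $j\in[J]$, uses $\nu_{\rho_k,\varepsilon,j}$ at level $k$ and is otherwise unchanged.

We check monotonicity. Under $\nu_{\rho,\theta,j}$, every nonempty product of coordinates has mean $\rho$, except that $\xi_j$ alone has mean $\rho+\theta$. These means determine the law, and they multiply when independent vectors are multiplied. Take a lower level with parameters $(\rho,\theta)$ and a higher one with $(\rho',\theta')$. The required kernel multiplies by a draw from $\nu_{\tilde\rho,\tilde\theta,j}$, where
$$\tilde\rho=\frac\rho{\rho'},\qquad\tilde\theta=\frac{\rho+\theta}{\rho'+\theta'}-\frac\rho{\rho'} .$$
At most one of $\theta,\theta'$ is nonzero, and $\rho'-\rho\ge\varepsilon$. Hence $|\tilde\theta|\le\varepsilon/\rho'\le1-\tilde\rho$, so this is a valid distribution.

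*Losses.* The signals are in bijection with $(\hat x^2,\hat x^3,y\,\xi^1\xi^2\xi^3)$. On $\mathcal O=\mathcal O(c)$, the last vector equals $y\xi^1_{\mathcal O}$. Everything else is uniform and independent of $(y,\xi^1_{\mathcal O})$.

Say that $c$ *hits* $(k,j)$ if $k(c_1)=k$ and $j\in\mathcal O$. Without a hit, $P_c$ in instance $(k,j)$ equals its null counterpart. With a hit, bounding KL by chi-square gives a divergence of at most $\varepsilon^2/(1-\rho_k-\varepsilon)\le4\varepsilon^2$.

The Bayes error is $\frac12(1-\mathrm{TV}(\xi^1_{\mathcal O},-\xi^1_{\mathcal O}))$. This total variation distance is zero if $\mathcal O$ is empty. Otherwise, it equals $\rho_{k(c_1)}$ without a hit, and is at most $\rho_k+\varepsilon$ with a hit. Also $c_1/3\ge k(c_1)\varepsilon/2$. With $\ell_0=\frac14+\frac{J+1}{12J}<\frac12$, the expected cost of a round is therefore at least
$$\ell_0+\frac{(|\mathcal O(c)|-1)_+}{12J}-\frac\varepsilon2\,\mathbb 1\{\text{hit}\},$$
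where the last term is absent under the null. The cheapest payment that hits $(k,j)$, used with $f_j$, costs $\ell_0$ under the null and $\ell_0-\varepsilon/2$ in instance $(k,j)$.

*Conclusion.* If the null regret is at least $T/(12J)\ge T/(12K)$, we are done. Otherwise, $\mathbb E_0\sum_t|\mathcal O(c_t)|\le2T$. The number $N$ of hits of some pair $(k,j)$ then satisfies $\mathbb E_0N\le2T/(JK)$. By Lemma 4,
$$\mathbb E_{k,j}N\le\frac{2T}{JK}+\frac T2\sqrt{\frac T{JK^3}}\le\frac T2 .$$
The regret in that instance is at least $\varepsilon T/4=T/(16K)=\Omega(J^{1/3}T^{2/3})$. ∎

## D Useful Concentration Results

We use the following standard facts for $n$ i.i.d. samples (Boucheron et al. 2013; van der Vaart and Wellner 1996).

- **Bernstein.** If $|Z-\mathbb EZ|\le b$ and $\mathrm{Var}\,Z\le s^2$, then the sample mean is within $\sqrt{2s^2\beta/n}+2b\beta/(3n)$ of $\mathbb EZ$ with probability at least $1-2e^{-\beta}$.
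- **Hoeffding and McDiarmid.** A sample mean of $[0,1]$-valued variables deviates from its expectation by more than $t$ with probability at most $2e^{-2nt^2}$. The uniform deviation of a $[0,1]$-valued class exceeds its expectation by $t$ with probability at most $e^{-2nt^2}$.
- **Uniform convergence.** The expected uniform deviation of a $[0,1]$-valued class is at most $\sqrt{\ln(2N)/(2n)}$ if it has $N$ elements. It is $O(\sqrt{d/n})$ if the pseudo-dimension is at most $d$, where $d\ge1$.

**Lemma 3.** *Let $\mathcal V$ be a linear space of bounded functions on a set $\mathcal H$, with $\dim\mathcal V\le D$. Some $\mathcal N\subseteq\mathcal H$ with $|\mathcal N|\le5^D$ satisfies $\sup_{\mathcal H}|g|\le2\max_{\mathcal N}|g|$ for all $g\in\mathcal V$.*

*Proof.* The evaluation functionals lie in the unit ball of the dual of $(\mathcal V,\|\cdot\|_\infty)$. A maximal $1/2$-separated set of them has at most $5^D$ elements, by comparing volumes. The corresponding points satisfy $\|g\|_\infty\le\max_{\mathcal N}|g|+\|g\|_\infty/2$. ∎

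**Lemma 4** (following Auer et al. 2002). *Consider two instances with observation laws $P^0_c$ and $P^1_c$. Suppose that these agree outside a set $\mathcal A$ of payments, and that $\mathrm{KL}(P^0_c,P^1_c)\le\delta$ on $\mathcal A$. For any algorithm, the number $N$ of rounds with $c_t\in\mathcal A$ satisfies*
$$\mathbb E_1N\le\mathbb E_0N+T\sqrt{\delta\,\mathbb E_0N/2}.$$

*Proof.* By the chain rule, the KL divergence between the laws of the two histories is at most $\delta\,\mathbb E_0N$. Apply Pinsker's inequality and $0\le N\le T$. ∎
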